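# An Approximation Scheme for the Planar Traveling Salesman Problem with Drone at Every Drone Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

The Euclidean TSP has a polynomial-time approximation scheme, by the theorems of Arora and Mitchell. We prove the same for the Traveling Salesman Problem with Drone (TSPD) in the plane, uniformly in the speed of the drone. The model has one truck and one drone of unlimited range. The drone carries one parcel per flight and is launched and recovered at customers, and no customer is revisited. For every $\varepsilon>0$, a deterministic algorithm finds a makespan within a factor $1+\varepsilon$ of the optimum in time $n^{C(\varepsilon)}$. The speed ratio $\alpha\ge1$ is part of the input and does not affect this bound. The result covers the speed-scaled Euclidean model and the Rectilinear–Euclidean mixed model. The main tool is a general theorem: a dynamic program on a tree of bounded degree can track logarithmically many soft budgets per node in polynomial time, up to a small additive error.

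## 1 Introduction

Shortest tours in the plane are hard to compute, but they can be approximated to any accuracy.

**Theorem 1** (Arora, 1998; Mitchell, 1999). For every fixed $\varepsilon>0$, a tour through $n$ points of the Euclidean plane of length at most $1+\varepsilon$ times the optimum can be found in polynomial time.

In the TSPD (Murray and Chu, 2015; Agatz et al., 2018), a truck shares its deliveries with a drone that is $\alpha$ times as fast. Lee, Hwang and Kwon (2026) proved a Beardwood–Halton–Hammersley theorem for this problem and bounded the limiting constant. One of their aims was a rigorous reference value for instances too large to solve exactly. Their bounds concern uniformly random customers, and the upper and lower bounds differ by a factor of about two at $\alpha=2$.

They also observed that a fast drone changes the nature of the problem. Every flight needs its own launch node, so the truck must visit at least half of the customers, as in the $k$-TSP. Moreover, adding a customer can reduce the makespan. This raises the question of whether a single polynomial-time algorithm can be accurate over the whole range of speeds, on arbitrary point sets. We show that it can.

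**Theorem 2.** Fix norms $\|\cdot\|_0\le\|\cdot\|_T$ on $\mathbb R^2$ and $\varepsilon>0$. Let truck times be measured by $\|\cdot\|_T$ and drone times by $\|\cdot\|_D=\|\cdot\|_0/\alpha$. There is a deterministic algorithm that, given $n$ customers and any $\alpha\ge1$, finds a solution of the TSPD of Section 2.1 with makespan at most $1+\varepsilon$ times the optimum. It runs in time $n^C$, where $C$ depends only on $\varepsilon$ and the two fixed norms.

Earlier guarantees grow with the speed. Agatz et al. (2018) showed that a truck-only tour loses a factor of at most $1+\alpha$, and they gave a $(2+\alpha)$-approximation. Othman et al. (2017) improved this to $\min\{3/2+\alpha,\,1+\sqrt n\}$. Morandi et al. (2022) proved that their multi-drone model has no constant-factor approximation unless P = NP. These works treat general metrics, and the models of Agatz et al. and Morandi et al. allow revisits. In the plane, Theorem 1 gives the ratio $(1+\varepsilon)(1+\alpha)$. We know of no published constant ratio for the planar TSPD that is independent of $\alpha$.

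When $\alpha$ is bounded, a troublesome flight can be handed to the truck at a cost proportional to its duration. For unbounded $\alpha$ this fails. Launch nodes become a hard capacity, and one small region may supply flights of $\Theta(\log n)$ different durations. Our proof has three ingredients.

1. **Many budgets.** A dynamic program normally tracks a budget by rounding it on a logarithmic scale, as in Monroe and Mount (2021). For $\Theta(\log n)$ budgets this takes time $n^{\Theta(\log\log n)}$. Theorem 3 uses a constant number of bits per budget. It builds on tree rebalancing (Brent, 1974), approximate convex Pareto sets (Diakonikolas and Yannakakis, 2008), and the near-convexity of sums (Aubin and Ekeland, 1976).
2. **Exact capacities.** We record exactly how many flights cross the boundary of a cell, and only approximately where they cross. This uses the classical entropy bound for monotone functions (see Kolmogorov and Tikhomirov, 1959). For the related problem of clustering with hard capacities, Cohen-Addad (2020) obtained quasi-polynomial schemes.
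3. **Patching many paths.** We extend Arora's patching so that $k$ labeled paths are described on the boundary of a cell by $O(k+\log n)$ bits. The precision depends on the number of crossings, an idea from Kisfaludi-Bak et al. (2021).

Section 2 defines the problem and simplifies the input. Section 3 proves the theorem on budgets. Section 4 builds a dynamic program for the TSPD. Sections 5 and 6 bound the optimal makespan from above and below by its value. Section 7 completes the proof of Theorem 2, and Section 8 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $x^+=\max\{x,0\}$. We fix a sufficiently small $\eta>0$ and prove the ratio $1+O(\eta)$. Outside Section 3, constants in $O(\cdot)$ depend only on the two fixed norms, and those in $O_\eta(\cdot)$ may also depend on $\eta$. None depends on $\alpha$. Arithmetic, rounding and norm evaluation take unit time.

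## 2 Preliminaries

### 2.1 The TSPD Defined

An instance consists of $n\ge2$ customers in $\mathbb R^2$, whose locations may coincide, a speed $\alpha\ge1$, and a set $\mathcal O$ of customers.

**Definition 1.** A *ring* consists of two distinct *combined nodes* $s,t$, a truck path from $s$ to $t$ through any number of other customers, and at most one *drone node* $w$. Its cost is the truck time $T$ of the path if there is no drone node. Otherwise it is
$$\max\{T,\ \|s-w\|_D+\|w-t\|_D\}.\tag{1}$$

A *solution* is a cyclic sequence of rings, each starting where the previous one ends. Each combined node lies in exactly two rings, and every other customer lies in exactly one. All members of $\mathcal O$ must be combined nodes. The makespan is the sum of the ring costs, and $\mathrm{OPT}$ is its minimum.

For $\mathcal O=\emptyset$ this is the model of Lee et al. (2026). A depot can be modeled by placing it in $\mathcal O$. The speed-scaled Euclidean and mixed models take $\|\cdot\|_0$ to be the $\ell_2$ norm and $\|\cdot\|_T$ to be the $\ell_2$ or $\ell_1$ norm, respectively.

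### 2.2 Landing Anywhere

Curves are polygonal and may have edges of length zero. Their lengths are measured by $\|\cdot\|_T$.

**Definition 2.** A *plan* is a directed closed curve with a set of *flights*. A flight has a launch customer $s$, a target customer $w$, and a *window*. The window is a portion of the curve, possibly one vertex, that starts at a visit to $s$ and ends at an arbitrary point $t$. We require the following.

- The windows are disjoint as parameter intervals.
- The launch customers and targets are all distinct.
- Every customer that is not a target lies on the curve.
- Each member of $\mathcal O$ is not a target and has a visit outside all windows.

A flight costs (1), where $T$ is the length of its window. The plan costs the sum of these amounts plus the length outside the windows.

The next lemma follows the argument by which Lee et al. (2026, Theorem 4) remove straight rings.

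**Lemma 1.** If $\mathcal O$ has at least two members, a plan can be converted in polynomial time into a solution of no greater cost.

*Proof.* Mark the start of each window. For each member of $\mathcal O$ that launches no flight, also mark a visit outside the windows. The marks are at distinct customers, and there are at least two.

Extend each window to the next mark. Since $\|\cdot\|_D\le\|\cdot\|_T$, the cost (1) grows by at most the added length, which was previously paid outside the windows. Keep the marks and one visit to every other customer that is not a target, and shortcut everything else. The portions between consecutive marks are the rings of a solution. ∎

### 2.3 Bounding the Speed

Let $\Delta$ be the diameter of the customer set. We may assume $\Delta>0$.

**Lemma 2.** It suffices to treat instances in which $n$ is large in terms of $\eta$, $\mathcal O$ has at least two members, the coordinates are integers, and
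$$\alpha\le n^4,\qquad \Delta=O(n^5/\eta^2),\qquad \mathrm{OPT}=\Omega(n/\eta^2).$$

*Proof.* Solve instances of bounded size by enumeration. Otherwise, by trying all possibilities, guess two combined nodes of an optimal solution and add them to $\mathcal O$. Let $o$ be one of them. Guess also the largest distance $R$ from $o$ to a customer visited by the truck, and put $\lambda=R+\Delta/\alpha$.

Every truck edge and every flight takes time $O(\lambda)$, so $\mathrm{OPT}=O(n\lambda)$. Some customer is at distance at least $\Delta/2$ from $o$. Hence either $R\ge\Delta/4$ or some flight has length at least $\Delta/4$. Since $\mathrm{OPT}=\Omega(R)$, both cases give $\mathrm{OPT}=\Omega(\lambda)$.

Suppose $\alpha>n^4$, and put $r=n^2\lambda$. Change the speed to $n^4$, and move each customer $x$ with $|x-o|>r$ to
$$o+(x-o)\max\{r/|x-o|,\ n^4/\alpha\}.$$
Consider a solution whose truck stays at distance less than $r$ from $o$. In both instances, each leg of a flight to the customer originally at $x$ takes time $\|x-o\|_0/\alpha\pm O(r/n^4)$. Its two makespans therefore differ by $O(\lambda/n)$. This applies to the original optimum. It also applies to every 2-approximate solution of the new instance, whose truck visits $o$ and travels a distance $O(n\lambda)<r$. So we may assume $\alpha\le n^4$.

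Finally, scale so that $\Delta=\alpha n/\eta^2$. Then $\mathrm{OPT}=\Omega(\Delta/\alpha)=\Omega(n/\eta^2)$. Rounding the coordinates changes every makespan by $O(n)$. ∎

## 3 Dynamic Programs with Many Budgets

### 3.1 Tree Programs

A *tree program* consists of a rooted tree with node set $V$ and maximum degree $d$, a set of *accounts*, and a list of *rules* at each node. Each account is owned by a node, and its *scope* is the subtree of that node.

A rule at $v$ assigns a state to each edge incident with $v$. It has a cost $c_v\ge0$ and adds an integer $x_{v,i}$, of either sign, to each account $i$ whose scope contains $v$. A *run* selects one rule at each node so that the states agree on every edge. Its *value* is
$$\Phi=\sum_v c_v+\sum_i\Big(\sum_v x_{v,i}\Big)^+.$$
Thus an account is a budget that may be exceeded at unit price. Let $N$ bound the number of nodes, the number of rules, and $\|x_v\|_1$ for every rule.

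**Theorem 3.** Fix $d$ and $\delta\in(0,1)$. Suppose that every node lies in at most $k$ scopes and that a run exists. In time $N^{O(1)}2^{O(k)}$ one can find a run of value at most
$$\min_{\text{runs}}\Big\{\Phi+\delta\sum_v\big(1+\|x_v\|_1\big)\Big\}.$$

The constants in the running time depend on $d$ and $\delta$. Those in the error estimates below are absolute, so it suffices to obtain the bound with $O(\delta)$ in place of $\delta$.

### 3.2 The Algorithm

A *block* is a nonempty set $S\subseteq V$ joined to its complement by at most $600d$ edges, its *boundary edges*. There are $N^{O(1)}$ blocks. Let $I(S)$ be the set of accounts whose scope meets both $S$ and its complement. Each such scope contains a boundary edge, so $I(S)$ has at most $600dk$ members.

For a partial run on $S$, let $x\in\mathbb R^{I(S)}$ be its vector of balances. Let $c$ be its rule costs plus the positive parts of the accounts whose scope lies in $S$. Put $\theta=1.001$ and
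$$t_s=\frac{\delta}{k}\,\theta^{s},\qquad \gamma_s=\theta^{-2s}\qquad(s=0,1,\dots).$$

A *test* on $S$ consists of an integer $\omega\in[1,2N^2]$ and, for each $i\in I(S)$, a *stage* $s_i\ge0$, a *center* $z_i\in\omega t_{s_i}\mathbb Z$, and a *price* $p_i\in\gamma_{s_i}\mathbb Z\cap[-1,1]$, subject to
$$\sum_{i\in I(S)}\Big[s_i+\ln\Big(1+\frac{|z_i|}{\omega t_{s_i}}\Big)\Big]\le \frac{k}{\delta^2}.\tag{2}$$
The number of bits needed for account $i$ is proportional to one plus its term in (2). Hence there are $N^{O(1)}2^{O(k)}$ tests. A test gives a partial run the score
$$\min_y\Big\{c+\|x-y\|_1+\sum_i\big[p_iy_i+\Lambda_i(y_i-z_i)^2\big]\Big\},\qquad \Lambda_i=\frac{\gamma_{s_i}}{\omega t_{s_i}},$$
which is computed one coordinate at a time.

Process the blocks in order of size, separately for each assignment of states to the boundary edges. For a single node, keep all rules. For a larger block, the *candidates* are the compatible unions of kept partial runs, over all partitions into two or three blocks. Keep a candidate of least score for each test. Also keep a partial run minimizing $\sum_{v\in S}(c_v+\|x_v\|_1)$, found by ordinary dynamic programming.

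Return the best run kept for $V$. This takes time $N^{O(1)}2^{O(k)}$.

### 3.3 The Analysis

Fix a run for comparison, and mark its quantities with a star. Give node $v$ the weight $\omega(v)=1+\|x^*_v\|_1$, and put $W=\omega(V)$.

**Lemma 3.** Every block $S$ with at least two nodes has a partition into two or three blocks with the following properties.

(a) Either there are two parts, each of weight at least $\omega(S)/3$ (an *even* split), or one part is a single node of weight more than $\omega(S)/100$ (an *atomic* split).

(b) Every scope contained in $S$ but in no part has weight more than $\omega(S)/100$.

*Proof.* Count only weight in $S$, and assign each boundary edge to its end in $S$. Traverse the tree upward. The *residue* of a node consists of the node and the residues of its unmarked children. Mark the node if its residue has weight more than $\omega(S)/100$ or more than $6d$ boundary edges. The residues of marked nodes are disjoint, so at most 200 nodes are marked. After deleting them, every component satisfies both limits.

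Color these components and the marked nodes red or blue, independently and uniformly. By Chebyshev's inequality, with probability at least $0.91$ each color receives at most $400d$ of the old boundary edges. Every new boundary edge meets a marked node, so there are at most $200d$ of them.

If no node has weight more than $\omega(S)/100$, then with probability at least $0.91$ both colors have weight at least $\omega(S)/3$. Some coloring thus gives an even split. Otherwise, take one such heavy node, which is marked, as a separate part.

A scope as in (b) is connected, so it contains a marked node and its residue. It meets at most one boundary edge of $S$, so that node was marked for its weight. ∎

*Proof of Theorem 3.* Apply Lemma 3 recursively, starting from $V$. From now on, only blocks of this hierarchy are considered, with the boundary states of the starred run.

For an account $i$ whose scope has more than one node, let $S_i$ be the smallest block containing the scope. Call $i$ *new* at $S_i$. By Lemma 3(b),
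$$\sum_i\omega(S_i)\le100kW.\tag{3}$$

*Choice of stages.* Define the density $\rho_i(S)=\sum_{v\in S}|x^*_{v,i}|/\omega(S)$. Account $i$ has stage 0 at $S_i$. At a block $S$ that is split further, a new account or a member of $I(S)$ is *refreshed* if it is new, if the split is atomic, or if $\rho_i(S)\ge t_{s_i}/3$. Its stage is then one higher in the parts of $S$. Otherwise its stage is unchanged.

On $S$ we use $\omega=\omega(S)$. We obtain $z_i$ by rounding the balance $x_i^*(S)$ toward zero to a multiple of $\omega t_{s_i}$. Thus
$$\Lambda_i(x_i^*-z_i)^2\le\omega\gamma_{s_i}t_{s_i}.\tag{4}$$
If $i$ is not refreshed, the split is even and its center is zero in $S$ and in both parts.

*Blocks that violate (2).* Let $\mathcal A$ be the family of maximal blocks on which these choices violate (2). For $S\in\mathcal A$ and $i\in I(S)$, consider the chain of blocks from $S_i$ to $S$. Let $A_i(S)$ count its atomic splits, and let $\bar\rho_i(S)$ be its largest density. The term of $i$ in (2) is
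$$O\big(1+A_i(S)+\ln^+(\bar\rho_i(S)/t_0)\big).$$

Fix $i$, and sum over those $S\in\mathcal A$ with $i\in I(S)$. Each atomic split removes a node carrying a hundredth of the weight of its block, so $\sum_S\omega(S)A_i(S)\le100\,\omega(S_i)$. Put $m_i=\sum_v|x^*_{v,i}|$. The maximal blocks with density above $\rho$ are disjoint and have total weight at most $m_i/\rho$. Therefore
$$\sum_S\omega(S)\ln^+\frac{\bar\rho_i(S)}{t_0}\le\int_0^\infty\frac{m_i}{t_0e^{y}}\,dy=\frac{km_i}{\delta}.$$
Summing over $i$ and using (3) gives
$$\sum_{S\in\mathcal A}\omega(S)\le\frac{\delta^2}{k}\cdot O(kW/\delta)=O(\delta W).$$

*The error terms.* Stop the hierarchy at single nodes and at members of $\mathcal A$, and call these blocks *terminal*. Put $e(S)=\omega(S)\sum_i\gamma_{s_i}t_{s_i}$. The sum is over $I(S)$ if $S$ is terminal, and over the refreshed accounts otherwise. For a large absolute constant $C$, put
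$$E(S)=C\sum_{S'\subseteq S}e(S')+2\sum_{S'\in\mathcal A,\ S'\subseteq S}\omega(S').$$
For a fixed account $i$ and a fixed stage, the contributing blocks are disjoint subsets of $S_i$. Since $\sum_s\gamma_st_s=O(\delta/k)$, (3) gives $E(V)=O(\delta W)$.

*The induction.* Let $G_S(y)$ be the minimum of $c+\|x-y\|_1$ over the kept partial runs on $S$. We claim that for every choice of prices on the grids of the assigned stages, some $y$ satisfies
$$G_S(y)+\sum_{i\in I(S)}\big[p_i(y_i-x_i^*)+\Lambda_i(y_i-z_i)^2\big]\le c^*(S)+E(S).\tag{5}$$
For $S=V$ this proves the theorem.

For a terminal block take $y=x^*$ and use (4). At a single node the starred rule is kept. On a member of $\mathcal A$, the run kept by ordinary dynamic programming has $c+\|x\|_1\le c^*(S)+\omega(S)$, so $G_S(x^*)\le c^*(S)+2\omega(S)$.

Now let $S$ be nonterminal, fix its prices, and let $S'$ be one of its parts. Primes denote quantities on $S'$. Let $J$ be the set of accounts in $I(S')$ that are refreshed at $S$. Put
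$$H(y)=G_{S'}(y)+\sum_{i\in I(S')\setminus J}\big[p_i(y_i-x_i^*(S'))+\Lambda_i'y_i^2\big].$$
We construct a random vector $Y'$ with $\mathbb EY_i'=x_i^*(S')$ for $i\in J$ and
$$\mathbb EH(Y')+\sum_{i\in J}\Lambda_i\operatorname{Var}Y_i'\le c^*(S')+E(S')+O\Big(\omega(S')\sum_{i\in J}\gamma_{s_i}t_{s_i}\Big).\tag{6}$$

If $S'$ is the heavy node of an atomic split, take $Y'=x^*(S')$. Otherwise $\omega(S')\le0.99\,\omega(S)$, so $\Lambda_i\le0.993\,\Lambda_i'$ for $i\in J$.

Given real prices $q\in[-1,1]^J$, round them to the grids of $S'$, retain the other prices, and apply (5) on $S'$. The rounding error in coordinate $i$ is at most
$$\gamma_{s_i+1}|y_i-x_i^*(S')|\le0.007\,\Lambda_i'(y_i-z_i')^2+O\big(\omega(S')\gamma_{s_i}t_{s_i}\big),$$
by the arithmetic–geometric mean inequality. So for every $q$, one of finitely many vectors $y$ makes
$$H(y)+\sum_{i\in J}\big[q_i(y_i-x_i^*(S'))+\Lambda_i(y_i-z_i')^2\big]$$
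at most the right side of (6). By the minimax theorem, one random vector $Y''$ does so in expectation for all $q$. That is, the same bound holds for
$$\mathbb EH(Y'')+\sum_{i\in J}\Big[\big|\mathbb EY_i''-x_i^*(S')\big|+\Lambda_i\mathbb E(Y_i''-z_i')^2\Big].$$
Translate the coordinates in $J$ to give them the required means. Since $G_{S'}$ is 1-Lipschitz for $\|\cdot\|_1$, this yields (6).

Choose these vectors independently for the parts of $S$, extend them by zeros, and let $Y$ be their sum. The union of the partial runs attaining the values $G_{S'}(Y')$ is a candidate with
$$c+\sum_{i\in I(S)}|x_i-Y_i|\le\sum_{S'}G_{S'}(Y')+\sum_{i\text{ new}}Y_i^+.$$
There are three kinds of accounts.

- If $i$ is new, then $\mathbb EY_i^+\le x_i^*(S)^++\Lambda_i\operatorname{Var}Y_i+1/(4\Lambda_i)$, and $1/\Lambda_i=\omega(S)\gamma_0t_0$.
- If $i\in I(S)$ is refreshed, its term in (5) has expectation $\Lambda_i\operatorname{Var}Y_i+\Lambda_i(x_i^*-z_i)^2$, and (4) applies.
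- If $i$ is not refreshed, its term in (5) is at most the sum of its terms in the functions $H$, because $(y_1+y_2)^2/(\omega_1+\omega_2)\le y_1^2/\omega_1+y_2^2/\omega_2$.

Variances add. Summing (6) over the parts therefore shows that some candidate and some $y$ satisfy the bound in (5). Since (2) holds on $S$, the algorithm keeps a candidate whose score is no larger. This proves (5). ∎

## 4 The TSPD Case

We now describe a tree program for an instance as in Lemma 2. It builds a closed curve from *arcs*, during which the drone may be away, and *connectors* between them. An arc offers *slots*, which will become windows.

A flight can always be made while the truck waits at its launch node, at cost $2\|s-w\|_D$. This is a transportation problem. Alternatively, the program buys a *ticket*, which prepays a flight. Accounts ensure that a ticket and a matching slot are paid for only once.

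### 4.1 Cells and Classes

Put $q=\lceil\eta^{-2}\rceil$ and $M=2^q$. Let $h$ be the least integer with $M^{h-1}\ge n^{11}$. For an *offset* $u\in\{0,\dots,q-1\}$, put $L_j=2^{-u}M^j$. A *shift* is a point $a\in L_0(\{0,\dots,M^h-1\}+\tfrac12)^2$.

The *cells* of level $j$ are the squares of the grid $a+L_j\mathbb Z^2$. We use only shifts for which one cell of level $h$ contains all customers. That cell and its subcells, down to level 0, form the tree.

The *hub* $h_Q$ of a cell $Q$ is its center. Every customer is at the hub of a leaf. The *portals* of $Q$ are $4m$ equally spaced points on its boundary, where $m=\lceil h/\eta\rceil$.

A *class* is a power $\tau$ of $1+\eta$ for which there are levels $b=b(\tau)$ and $f=f(\tau)$ in $\{1,\dots,h\}$ with
$$L_{b-1}/\eta\le\tau\le\eta L_b,\qquad L_{f-1}/\eta\le\alpha\tau\le\eta L_f.\tag{7}$$
Driving a distance $O(L_{b-1})$, or flying a distance $O(L_{f-1})$, then takes time $O(\eta\tau)$. We always have $f\ge b$, and $f>b$ if $\alpha\ge M$. Each level has $O_\eta(1)$ classes.

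Put $K=M^4\lceil2+1/\eta\rceil^2$. The *labels* are "connector" and the pairs $(b,i)$ with $1\le b\le h$ and $1\le i\le K$. A cell of level $j\ge1$ owns the following accounts:

- a *length account* for each label $(j,i)$;
- a *ticket account* $(P,P',\tau)$ for all children $P,P'$ and classes with $f(\tau)=j$.

Let $k=O_\eta(\log n)$ bound both the number of labels and the number of scopes containing a cell.

### 4.2 States

The state of a cell $Q$ of level $j$ is placed on the edge to its parent. It has two parts.

*Strands.* A strand stands for a path in $Q$. It has two ends and a label, which is either connector or $(b,i)$ with $b>j$. The state gives a sequence of *ports*, each a portal or the hub, with repetitions allowed. Every strand end is assigned to a port, and
$$\text{the }r\text{th port receives at most }200k/(\eta r)^2\text{ ends.}\tag{8}$$
The state may also contain one connector *loop*, which has no ends.

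*Exports.* A *sketch* is a measure of integer total mass at most $2n$ that consists of $m$ equal atoms at portals, with repetitions allowed. There are two commodities, *truck* and *drone*. For each, the state gives a signed measure $\mu_Q$. It is the difference of two sketches plus an integer mass in $[-2n,2n]$ at the hub.

The state of the root is fixed: one loop, no strands, and zero measures.

**Lemma 4.** Each cell has $n^{O_\eta(1)}$ states.

*Proof.* By (8), only $O_\eta(\sqrt k)$ ports are used, so their positions take $O_\eta(\sqrt k\log m)$ bits. There are $O_\eta(k)$ strands. If they are sorted by label, their labels take $O_\eta(k)$ bits. Their ends take $\sum_rO_\eta(kr^{-2}\log 2r)=O_\eta(k)$ bits. Finally, there are at most $(2n+1)2^{5m}$ sketches. ∎

### 4.3 Rules

A rule at a cell $Q$ of level $j\ge1$ gives the states of $Q$ and its children, together with the following data.

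*Arcs.* Some labels $(j,i)$ receive an arc. An arc has a start child, an end child, and a multiset of at most $n$ slots. Each slot is a class with $b(\tau)=j$. The number of slots is 0, 1, or at least $M^2$, and the last option is allowed only if $\alpha\ge M$. No child is the start of more one-slot arcs than it has customers.

*Tickets.* There is a multiset of at most $n$ tickets $(P,P',P'',\tau)$. Here $P,P',P''$ are children, $f(\tau)=j$, and
$$\|h_P-h_{P''}\|_D+\|h_{P''}-h_{P'}\|_D\le(1+C_0\eta)\tau,\tag{9}$$
where $C_0$ is twice the $\|\cdot\|_0$-diameter of the unit square. By (7), this holds whenever a flight from $P$ through $P''$ to $P'$ takes time at most $\tau$. For $P\ne P'$, the tickets $(P,P',\cdot,\tau)$ may not outnumber this rule's one-slot arcs of class $\tau$ from $P$ to $P'$.

*Links.* The children's strands are concatenated by straight *links*. Each strand is used once, in either direction, and a path may also consist of a single link.

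- The strands labeled $(j,i)$ form the arc with that label, from the hub of its start child to the hub of its end child. If there is no such arc, there must be no such strands.
- The strands with a label of higher level form the strands of $Q$ with that label.
- The connector strands and the new arcs form the connector strands and the loop of $Q$. A child's loop is passed on unchanged.

For each label we use a shortest concatenation. It is found by dynamic programming over subsets of the $O_\eta(k)$ strands.

A rule at a leaf declares some customers *sources* and some others *sinks*, with no sink in $\mathcal O$. We list one such choice for each feasible pair of numbers. Unless all its customers are sinks, the rule creates a one-point strand at the hub, with a label of its choice. This label must be connector if the leaf has a source or a member of $\mathcal O$. The leaf's strands are then formed by links as above.

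*Supplies.* Each rule has a supply measure $\nu$ for each commodity. An arc supplies $+1$ truck unit at its end and $-1$ at its start. A source supplies $+1$ drone unit and a sink $-1$. A ticket supplies $-1$ drone unit at its *tail* $h_P$ and $+1$ at its *head* $h_{P''}$. The measure
$$\nu+\sum_{P\text{ child of }Q}\mu_P-\mu_Q\tag{10}$$
must have total mass zero. Its *transport cost* is the least cost of moving its positive part onto its negative part. Unit costs are $\|\cdot\|_T$ for the truck commodity and $2\|\cdot\|_D$ for the drone commodity.

*Costs and accounts.* A rule costs twice the length of its connector links, plus its two transport costs, plus $\tau$ for each ticket. It makes the following entries.

- A link labeled $(b,i)$ adds its length to that length account of the level-$b$ cell containing it.
- A slot subtracts $\tau$ from the length account of its arc. It adds $\tau$ to the ticket account $(P,P',\tau)$, where $P,P'$ are the cells of level $f(\tau)-1$ containing the start and end of the arc.
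- A ticket subtracts $\tau$ from the account $(P,P',\tau)$.

The program can be constructed in time $n^{O_\eta(1)}$. Its entries are rounded to integers in Section 7.

If an arc has length $\ell$ and its slots sum to $B$, its length account contributes $(\ell-B)^+$. The value of a run is therefore
$$\Phi=\Phi_T+\Phi_D+\sum_{\text{arcs}}(\ell-B)^++\sum_{\text{ticket accounts}}\tau\max\{\#\text{slots},\#\text{tickets}\}.\tag{11}$$
Here $\Phi_T$ is twice the connector length plus the truck transport cost, and $\Phi_D$ is the drone transport cost.

## 5 The Upper Bound

**Theorem 4.** A run of value $\Phi$ can be converted in polynomial time into a solution of makespan at most $(1+O(\eta))\Phi$.

*Proof.* By Lemma 1 it suffices to construct a plan. By (11), an error of $O(\eta\tau)$ for each slot and each ticket totals $O(\eta)\Phi$.

*The curve.* Expand the links from the leaves upward. The root's loop becomes a closed walk consisting of all connector links and all arcs, although some arcs may be traversed backward.

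The measures (10) sum to the total supply. Transport cost is subadditive, and transportation problems have integral optima. So there is a matching from arc ends to arc starts whose length is at most the truck transport cost.

The arcs, this matching, and both directions of every connector link form a connected digraph with equal in- and out-degrees, as in Frederickson et al. (1978). Take an Euler tour. It traverses every arc forward, and its length outside the arcs is at most $\Phi_T$. It visits every customer that is not a sink. It visits all sources and all members of $\mathcal O$ outside the arcs.

*Windows.* For each one-slot arc, choose a customer in its start child as the *anchor* of the slot. Choose distinct anchors within each level, as the rules permit. Precede the arc by a detour to the anchor, of length $O(\eta\tau)$. The window runs from the anchor to the end of the arc.

Next consider an arc of level $b$ with $g\ge M^2$ slots. Let $Z$ be the set of non-sink customers whose one-point strands lie on it, excluding the anchors just chosen at level $b$. These sets are disjoint for different arcs.

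We reroute the arc to serve $Z$ one child at a time, following Karp (1977). For each child, take the part of the arc in its interior and add its boundary. Join any end of the arc in that child to the boundary, and double parts of the boundary to make all degrees even. This gives a closed curve through the child's members of $Z$, at an extra cost $O(L_{b-1})$. Visit the children in snake order and shortcut to $Z$, keeping the ends of the arc.

The new arc has length at most $\ell+O(M^2L_{b-1})$. Each edge within a child has length $O(L_{b-1})$, and the other edges have total length $O(M^2L_{b-1})$.

Lay the slots along this arc in any order. Each window starts at the first customer of $Z$ after the preceding window, and that customer is its anchor. It runs for length $\tau$ or to the end of the arc. If the customers run out, the remaining slots are *void*. Every gap before a window lies within one edge. Hence the length left uncovered is at most
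$$(\ell-B)^++O(gL_{b-1})\le(\ell-B)^++O(\eta B).$$

Thus, if every nonvoid slot is allowed time $\tau$ for its window, the remaining length of all arcs is at most $\sum(\ell-B)^++O(\eta)\Phi$.

*Tickets.* As for the truck commodity, there is a matching of cost at most $\Phi_D$ from the sources and ticket heads to the sinks and ticket tails. To *dissolve* a ticket, delete it and match the partner of its tail to the partner of its head. If its head is matched to its own tail, just delete it. This adds at most $2\|h_P-h_{P''}\|_D$ to the cost.

In each ticket account, pair as many tickets as possible with nonvoid slots. An unpaired ticket has $P=P'$. Dissolve it, at cost at most $(1+O(\eta))\tau$ by (9). The sum of $\tau$ over nonvoid slots and unpaired tickets is at most the last sum in (11).

A customer anchors at most one slot per level. If it anchors several paired slots, retain the pair of highest level $b$ and dissolve the other tickets. This costs $O(\sum_{b'<b}\eta L_{b'})$, which is $O(\eta\tau)$ for the retained class $\tau$. The retained pairs now have distinct anchors.

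*Flights.* Move the tail of each retained ticket to its anchor. Both lie in $P$, so this costs $O(\eta\tau)$. Delete each sink that is one of these anchors. It lies on the curve, and its partner may remain unmatched.

Now remove the tails one at a time. Let a tail with anchor $s$ be matched from $x$. If $s$ is a source matched to some other $y$, match $x$ to $y$ instead. By the triangle inequality the cost does not increase. In every case, delete the tail and cease to regard $s$ as a source.

Each remaining sink $w$ is now matched from a remaining source or from a ticket head. For a source $s$, launch a flight with a one-vertex window at its connector visit. This costs $2\|s-w\|_D$. For a head, use the anchor and window of the paired slot. The window starts in $P$ and ends in $P'$, so by (7) and (9) the drone needs time at most
$$(1+O(\eta))\tau+2\|h_{P''}-w\|_D.$$

All launch customers and targets are distinct, so we have a plan. Its cost is at most
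$$\Phi_T+\sum_{\text{arcs}}(\ell-B)^++\sum_{\text{nonvoid slots}}\tau+\Phi_D+\sum_{\text{unpaired tickets}}\tau+O(\eta)\Phi.$$
By (11), this is at most $(1+O(\eta))\Phi$. ∎

## 6 The Lower Bound

**Theorem 5.** For some offset and shift, the program has a run of value at most $(1+O(\eta))\mathrm{OPT}$.

The proof occupies this section. Fix an optimal solution, and choose the offset and then the shift uniformly at random. Call a nonnegative quantity *small* if its expectation is $O(\eta)\mathrm{OPT}$.

### 6.1 From Rings to Arcs

Round each positive ring cost up to a power $\tau$ of $1+\eta$. If $\tau$ is a class, give the ring that class and the level $b(\tau)$. Rings of cost below $1/\eta$ cost at most $n/\eta$ in total. Any other ring lacks a class only if $\tau$ or $\alpha\tau$ is within a factor $1/\eta$ of some $L_j$. This has probability $O(\log(1/\eta)/q)=O(\eta)$. So the total cost of the rings without a class is small.

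For each level $b$, fix a grid of side $\eta L_b$ that does not depend on the shift. If more than $M^4$ rings of level $b$ start in one of its squares, call them a *crowd*.

The truck paths of a crowd lie in a square of side $O(\eta L_b)$. In that square, take a path $\Sigma$ of length $O(M^2L_{b-1})$ that passes within $O(L_{b-1})$ of every point. Join both ends of each ring in the crowd to $\Sigma$ by *spokes* of length $O(L_{b-1})$. There is an even number of spokes, so doubling parts of $\Sigma$ makes the union of $\Sigma$, the spokes and the truck paths Eulerian. Its Euler tour is the *arc of the crowd*.

Deleting all crowded rings from the optimal tour leaves stretches, some of which may be single combined nodes. Join their ends, by second copies of the spokes, to second copies of the paths $\Sigma$. Correct the parities in the same way. The resulting graph is connected, because the original tour was. Take an Euler tour that traverses each stretch in one piece, and insert the arc of each crowd at a point of its $\Sigma$. Some stretches may be reversed.

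The treatment of flights depends on the speed.

- If $\alpha\ge M$, every flight retains its original launch customer. The arc of a crowd receives one slot for each of its rings.
- If $\alpha<M$, the arc of a crowd receives no slots, and its flights are canceled. Their targets lie in a square of side $O(L_{b+1})$. A closed detour from $\Sigma$, outside the arc, visits all of them. For a crowd of $g$ rings its length is $O((M^4+g)L_{b-1})$. Every other flight is launched from the first end of its ring in the new direction.

In both cases the launch customers are distinct. So are the first ends of the uncrowded rings, since stretches are kept in one piece. The added length is $O(L_{b-1})=O(\eta\tau)$ per crowded ring.

Each uncrowded ring with a class becomes an arc with one slot. The rest of the curve is connector, including edges of length zero between consecutive arcs. Every combined node of the optimal solution has a visit on the connector.

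Call the resulting directed curve $\Gamma$. It has length $O(\mathrm{OPT})$ and $O(n)$ edges, and it does not depend on the shift. After an arbitrarily small perturbation, it crosses the level-0 lines transversally and away from grid corners. It has $O(\mathrm{OPT}/L_0)$ crossings with them. Each such line is a level-$j$ line with probability $L_0/L_j$, so
$$\mathbb E[\text{number of crossings of }\Gamma\text{ with level-}j\text{ lines}]=O(\mathrm{OPT}/L_j).\tag{12}$$

An arc of level $b$ has diameter $O(\eta L_b)$. With probability $O(\eta)$ it is not contained in one cell of level $b$. In that case, turn it into connector and discard its slots. The total connector length is then small. A cell contains at most $K$ remaining arcs of its level, and we give them distinct labels.

Give a flight a ticket if its slot remains and its target lies in the same cell of level $f(\tau)$ as its launch customer. Take $P,P'$ from the account of the slot, and let $P''$ contain the target. The launch customer lies in $P$ and the other end of the ring lies in $P'$. For $\alpha<M$ this holds by construction, and for $\alpha\ge M$ the whole arc lies in $P=P'$. So (9) holds, as do the other restrictions on arcs and tickets.

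By (7), a flight with a class is separated from its target at level $f(\tau)$ with probability $O(\eta)$. Hence the total cost of the rings whose flights remain but have no ticket is small.

Declare the launch customers to be sources and the targets to be sinks. It remains to supply the strands and the exports.

### 6.2 The Strands

Fix a level-0 line, and let $Z$ be its set of crossings with $\Gamma$. The perpendicular level-$j$ lines cut it into segments of length $L_j$.

We group $Z$ into *bundles*, each with a *leader*. Initially every crossing is a bundle and is its own leader. For a bundle $C$ with $\#C$ crossings, put $\bar C=\min\{\#C,2k\}$. In round $j=0,\dots,h$, repeat the following step as long as possible. Take two bundles $C,C'$ in one level-$j$ segment, with $\#C\le\#C'$, whose leaders are within distance
$$\eta L_j\sqrt{\bar C/(2k)}.$$
Absorb $C$ into $C'$, keeping the leader of $C'$. Break ties by a fixed rule.

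**Lemma 5.** (a) After round $j$, the $r$th largest bundle $C$ in a level-$j$ segment has $\bar C\le8k/(\eta r)^2$.

(b) Over all rounds, the sum of $\bar C\sqrt{\bar C/(2k)}$ over absorbed bundles is at most $5\,\#Z$.

*Proof.* (a) The case $r=1$ is clear. The leaders of the $r$ largest bundles are pairwise more than $\eta L_j\sqrt{\bar C/(2k)}$ apart. Hence $(r-1)\eta\sqrt{\bar C/(2k)}\le1$, and $r-1\ge r/2$ for $r\ge2$.

(b) If $\#C\le2k$, charge $\sqrt{\#C/(2k)}$ to each crossing in $C$. Its bundle at least doubles, so a crossing pays less than 4 in total. A bundle of size above $2k$ is formed from two bundles of size at most $2k$ at most $\#Z/(2k)$ times. This bounds the number of absorptions with $\#C>2k$, each of which contributes $2k$. ∎

Cut $\Gamma$ into *pieces* at its crossings and at the ends of its arcs. Each piece has a label and belongs to a leaf. For $j=0,\dots,h$, perform the following steps. Moving a cut point means extending both adjacent pieces to its new position.

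1. If $j\ge1$, assign each piece to the parent of its cell, and join the pieces at crossings between siblings. Each arc of level $j$ is now a single piece. Record it as an arc, and join it to the adjacent connector pieces.
2. Move the ends of all arcs of higher level to the hubs of their level-$j$ cells.
3. On each level-$j$ line, perform the absorptions of round $j$. At each absorption, move the surviving crossings of $C$ to the leader of $C'$. Then, while the bundle has three surviving crossings with one label, choose two with the same direction and reverse the curve between them. For the label of an arc, reverse the portion inside that arc.

After a reversal, the two pieces on each side of the line are consecutive. We join them, and both crossings disappear. The curve remains one closed walk, and each arc remains a contiguous path with the same ends. A connector reversal may reverse whole arcs, which the rules permit.

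A bundle $C$ thus has at most $\bar C$ surviving crossings. Take the pieces after round $j$ as the strands of the level-$j$ cells, rounding each end on the boundary to the nearest portal. If no cut point remains, the curve is the loop.

List the hub as the first port. It has at most $4k$ ends. Then list the bundles of the four sides in rotation, in decreasing order of size on each side. The $r$th port has rank at least $r/5$ on its side, so Lemma 5(a) gives (8). Each piece is a concatenation of pieces from the preceding level and added segments. Visits to customers are preserved. So the link requirements hold at all cells.

Three kinds of length have been added.

- Moving the ends of an arc of level $b$ costs $O(L_{b-1})$. By (7), the total is small.
- Rounding to portals costs $O(L_j/m)$ per crossing at level $j$. By (12), the expected total is $O(h\,\mathrm{OPT}/m)$, which is small.
- An absorption in round $j$ costs $O(\eta L_j\bar C\sqrt{\bar C/(2k)})$, and only if its line is a level-$j$ line. The bundles depend only on the shift coordinate along the line. The other coordinate makes it a level-$j$ line with probability $L_0/L_j$. By Lemma 5(b), the expected cost is $O(\eta L_0\,\#Z)$ per line. The total is small.

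Hence the connector links have small total length, and the lengths of the arcs increase by a small total amount.

### 6.3 The Exports

We pair the supplies into unit *shipments*.

- For the truck commodity, ship from the end of each arc to the start of the next, in the order of $\Gamma$ before the reversals of Section 6.2.
- For a flight without a ticket, ship from its source to its sink.
- For a flight with a ticket, ship from the source to the tail, and from the head to the sink.

Each terminal of a shipment has a *true position*. This is the original end of the arc, or the relevant launch customer or target. A terminal with true position $x$ is created by the rule of some cell $Q_x\ni x$. It is placed at the hub of the child containing $x$, or at $x$ itself if $Q_x$ is a leaf. Let $l_x$ be the side of that child, or 0 for a leaf.

Consider a shipment with true positions $x,y$. For each cell $Q$ whose subtree contains exactly one of $Q_x,Q_y$, add a unit atom to $\mu_Q$. It is positive if that subtree contains the origin and negative otherwise. Place it where the segment $xy$ crosses the boundary of $Q$, or at $h_Q$ if both points lie in $Q$.

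Along the path from $Q_x$ to $Q_y$ in the tree, the boundary atoms occur in order on the segment. Hub atoms occur only in nested proper subcells of $Q_x$ or $Q_y$ that contain both points, and their sides form a geometric series. The shipment can therefore be routed through the measures (10) over a total distance $O(|x-y|+l_x+l_y)$.

These costs are small. For the truck commodity, the distances $|x-y|$ sum to at most a constant times the connector length, and each arc contributes $O(L_{b-1})$. A flight without a ticket contributes at most a constant times its ring cost. Each shipment of a ticket has $x=y$ and costs $O(L_{f-1}/\alpha)=O(\eta\tau)$.

Finally, replace the positive and the negative boundary atoms of each cell by sketches. Given $g$ unit atoms on the boundary of a level-$j$ cell, divide their mass into $m$ consecutive equal parts. Move each part to the portal nearest its first point. This preserves the mass exactly and moves it a total distance $O(gL_j/m)$. The change affects only the rules of the cell and its parent.

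A shipment has at most two boundary atoms at level $j$, and only if that level separates $x$ from $y$. For the truck commodity, (12) bounds the expected number of such shipments by $O(\mathrm{OPT}/L_j)$. For the drone commodity it is $O(\alpha\,\mathrm{OPT}/L_j)$, since the flights have total length $O(\alpha\,\mathrm{OPT})$, and transport costs $O(1/\alpha)$ per unit distance. In both cases the expected added cost is $O(h\,\mathrm{OPT}/m)$, which is small.

*Proof of Theorem 5.* We have shown that $\Phi_T$ and $\Phi_D$ are small. No account has more tickets than slots, so the remaining terms of (11) equal $\sum_{\text{arcs}}\max\{\ell,B\}$. Before Section 6.2, both $\ell$ and $B$ were at most $1+O(\eta)$ times the cost of the rings in the arc. Hence $\Phi$ is at most $\mathrm{OPT}$ plus a small quantity.

The construction is a run whenever $\Gamma$ and all customers lie in one cell of level $h$. By Lemma 2 and $L_h\ge n^{11}$, this has probability at least $1/2$. Conditioning on it at most doubles the expected error. ∎

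## 7 The Approximation Scheme

*Proof of Theorem 2.* Apply Lemma 2, and construct the program for each of the $n^{O_\eta(1)}$ offsets and shifts. Measure costs and entries in units of $1/(k\,\#V)$, where $\#V$ is the number of cells, and round the entries to integers. In the original units this changes the value of any run by at most 1.

By (11), the absolute values of the entries in a run sum to at most $4\Phi$ before rounding. Apply Theorem 3 with $\delta=\eta$. The degree is at most $M^2+1$ and $k=O_\eta(\log n)$, so this takes time $n^{O_\eta(1)}$.

For the offset and shift of Theorem 5, we obtain a run of value at most $(1+O(\eta))\mathrm{OPT}$. Convert every run found by Theorem 4, and return the best solution. Taking $\eta$ to be a sufficiently small multiple of $\min\{\varepsilon,1\}$ completes the proof. ∎

The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

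**Proposition 1.** For every fixed $\alpha\ge1$, neither the speed-scaled Euclidean model nor the mixed model has a fully polynomial approximation scheme, unless P = NP.

*Proof.* It is NP-complete to decide whether the unit-distance graph on $r\ge3$ given points of $\mathbb Z^2$ is Hamiltonian (Itai et al., 1982). Place $\lceil\alpha\rceil r$ customers at each point. If the truck misses a point, the flights to that point take time at least $2r$. Otherwise the makespan is at least the length of a shortest tour through the points, which the truck can achieve alone. So $\mathrm{OPT}=r$ if the graph is Hamiltonian, and $\mathrm{OPT}\ge r+\sqrt2-1$ if it is not. Accuracy $1/(3r)$ distinguishes the two cases. ∎

## 8 Concluding Remarks

The planar TSPD with one drone of unlimited range can be approximated to any fixed accuracy in polynomial time, with one time bound for all speeds. Dividing the makespan returned by $1+\varepsilon$ gives a rigorous lower bound for the instance at hand. The exponent $C(\varepsilon)$ is very large, so the result settles approximability but does not give a practical solver.

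Several questions remain. The sketches use the fact that the boundary of a cell is one-dimensional, so the proof does not extend directly to $\mathbb R^3$. It also does not cover several drones or a strict battery limit. Finally, we do not know whether a running time $F(\varepsilon)n^{O(1)}$ is possible uniformly in the speed.
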